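\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fr}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ST}{ST}

\begin{document}

\title{Low-Rank Orthonormal Bases for the Remainder\\ in Covariance Regression}
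\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear covariance selection model of Bak and Park expands the part of a $d\times d$ covariance matrix that is not explained by the identity and $s$ given matrices in an orthonormal basis of their orthogonal complement. Its error bounds grow with the ranks of the basis matrices. This paper asks how small those ranks can be. We prove that the orthogonal complement of any $t$ symmetric matrices has an orthonormal basis in which every matrix has rank at most $C\sqrt t$, where $C$ is an absolute constant. The bound does not depend on $d$, and its order is optimal for all $d$ and $t$. We also solve the corresponding problem for the nuclear norm, where the optimal order is $1+\sqrt{t/d}$ and is attained by a simple deterministic construction. Under matrix sub-Gaussian errors, these bases give error bounds for the remainder that depend on $d$ only through a logarithm when $s$ is fixed, whereas a poorly chosen basis can lose a factor of $d$.
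\end{abstract}

\section{Introduction}

Covariance regression describes a covariance matrix as a linear combination of known matrices, such as similarity matrices of covariates \citep{zou} or powers of an adjacency matrix \citep{lan}. To allow for patterns that these matrices miss, \citet{bak} proposed the linear covariance selection model (LCSM)
\begin{equation}\label{eq:model}
\Sigma=\alpha_0I+\sum_{j=1}^s\alpha_jG_j+\Sigma_R,\qquad \Sigma_R=\sum_{k=1}^q\beta_k^*F_k .
\end{equation}
Here $F_1,\dots,F_q$ form an orthonormal basis of the symmetric matrices orthogonal to $I,G_1,\dots,G_s$. The coefficients are estimated with an $\ell_1$-penalty, and the error bounds involve the largest rank of a basis matrix. To obtain rates that are nearly free of $d$, their Remark 4 supposes that the $F_k$ can be chosen of low rank.

It is not clear that such a choice is compatible with orthonormality. Rank one is impossible, since each $F_k$ has trace zero. Orthogonalizing a low-rank basis generally destroys the low rank. Even for $s=0$, the usual orthonormal basis of traceless matrices, the generalized Gell-Mann basis, contains matrices of every rank from $2$ to $d$. We therefore ask: \emph{how small can the largest rank in an orthonormal remainder basis be?}

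Earlier work treats this problem without orthogonality. \citet{nakatsukasa} gave algorithms for finding a linearly independent low-rank basis of a matrix subspace. Ranks of order $\sqrt t$ under $t$ linear constraints are familiar from the bounds of \citet{barvinok} and \citet{pataki} for a single positive semi-definite matrix. The closest result known to us is due to \citet{regular}, who extended a theorem of \citet{gurvits}. Their Theorem 12 implies that a subspace of complex rectangular matrices of codimension at most $\binom{k+2}{2}-2$ has a tight frame of matrices of rank at most $k$. A tight frame may be highly redundant, and its existence does not imply that of an orthonormal basis of the same rank, as uncompletable product bases show \citep{divincenzo}. In \eqref{eq:model} the difference matters, because a redundant system does not identify the coefficients.

We show that exact orthonormality costs only a constant factor in the worst case. Every subspace of symmetric matrices of codimension $t$ has an orthonormal basis of rank $O(\sqrt t)$, and some such subspaces are not even spanned by matrices whose rank is of smaller order. We are not aware of an earlier bound independent of $d$, even for the traceless matrices. We also determine the best possible nuclear norms, and show that they govern the error of the estimated remainder.

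Section 2 describes the model and a basis that is easy to compute. Section 3 states the theoretical results, and Section 4 discusses what remains open. All proofs are in the Appendix.

\section{Remainder bases in the linear covariance selection model}

\subsection{Model and estimator}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices, with $\ip XY=\tr(XY)$ and dimension $p=d(d+1)/2$. The Frobenius, operator and nuclear norms are $\fr\cdot$, $\op\cdot$ and $\fr\cdot_*$. The orthogonal projection onto a subspace $\mc L\subset\Sym$ is $P_{\mc L}$. The symbols $\oplus$ and $\ominus$ denote orthogonal sums and relative orthogonal complements. The letters $c$ and $C$ denote positive absolute constants.

Put
\[
\G=\spn\{I,G_1,\dots,G_s\},\qquad t=\dim\G=s+1<p,\qquad q=p-t.
\]
A \emph{remainder basis} is an orthonormal basis $\{F_k\}_{k=1}^q$ of $\G^\perp$. We study
\[
r(\G)=\min_{\{F_k\}}\max_k\rank(F_k),\qquad \mu(\G)=\min_{\{F_k\}}\max_k\fr{F_k}_*,
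\]
where the minima are over remainder bases. The Cauchy--Schwarz inequality gives $\mu(\G)^2\le r(\G)$.

We observe symmetric matrices $Z_i=\Sigma+\varepsilon_i$ for $i=1,\dots,n$, with mean $\bar Z$. We use the variant of the LCSM estimator, mentioned by \citet{bak}, that penalizes only the remainder. It minimizes
\[
\sum_{i=1}^n\Big\lVert Z_i-G-\sum_k\beta_kF_k\Big\rVert^2+2\lambda|\beta|_1\qquad\text{over }G\in\G,\ \beta\in\R^q.
\]
By orthonormality, the fitted matrix is $\hat\Sigma=P_\G\bar Z+\hat\Sigma_R$, where
\[
\hat\Sigma_R=\sum_k\hat\beta_kF_k,\qquad \hat\beta_k=\ST\big(\ip{F_k}{\bar Z},\lambda/n\big),\qquad \ST(a,\tau)=\sign(a)(|a|-\tau)_+.
\]

\subsection{Implementation scheme}\label{sec:impl}

Every self-adjoint operator on a Euclidean space has constant diagonal in some orthonormal basis. Indeed, by continuity its quadratic form equals the mean eigenvalue at some unit vector, and one can repeat the argument on the orthogonal complement of that vector. The following construction uses this classical fact twice. Let $\bar G_1,\dots,\bar G_t$ be an orthonormal basis of $\G$.

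\begin{enumerate}
\item Find an orthonormal basis $\xi_1,\dots,\xi_d$ of $\R^d$ in which $\sum_a\bar G_a^2$ has constant diagonal.
\item Orient the pairs of indices so that $i\to j$ for $j=i+1,\dots,i+\lfloor(d-1)/2\rfloor$ modulo $d$. Orient any remaining pairs arbitrarily. Then $\Sym=\bigoplus_i\mc L_i$, where
\[
\mc L_i=\spn\{\xi_i\xi_j^\top+\xi_j\xi_i^\top: j=i\text{ or }i\to j\}.
\]
In each $\mc L_i$, find an orthonormal basis in which $P_{\mc L_i}P_\G P_{\mc L_i}$ has constant diagonal. List the resulting matrices as $E_1,\dots,E_p$.
\item Let $A$ be the restriction of $P_{\G^\perp}$ to $\spn\{E_1,\dots,E_q\}$. Take a polar decomposition $A=O|A|$, with $O$ an isometry onto $\G^\perp$, and set $F_k=OE_k$.
\end{enumerate}
The last step is the symmetric orthogonalization of \citet{lowdin}.

\begin{proposition}\label{prop:nuc}
The matrices $F_1,\dots,F_q$ form a remainder basis, and $\fr{F_k}_*\le\sqrt2+\sqrt{8t/d}$ for all $k$.
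\end{proposition}

For small $t$ these matrices are close to matrices of rank two, but their ranks may be as large as $d$. Controlling the rank itself requires a different construction.

\section{Theoretical results}

\subsection{Assumptions}

The results on bases need no condition on $G_1,\dots,G_s$. Their upper bounds hold for every subspace $\G$ of dimension $t\ge1$, whether or not it contains $I$. For estimation we use Assumption 2 of \citet{bak}, with $\sigma^2$ equal to the operator norm of their variance parameter.

\begin{assumption}\label{as:subg}
The errors $\varepsilon_i\in\Sym$ are independent and centered, and $\E e^{x\varepsilon_i}\preceq e^{x^2\sigma^2/2}I$ for all $x\in\R$.
\end{assumption}

\subsection{Results}

Our main result determines the worst-case order of $r(\G)$.

\begin{theorem}\label{th:rank}
Let $1\le t<p$.
\begin{enumerate}
\item[(a)] Every $t$-dimensional subspace $\G\subset\Sym$ satisfies $r(\G)\le C\sqrt t$.
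\item[(b)] For some $t$-dimensional $\G$ containing $I$, every spanning set of $\G^\perp$ contains a matrix of rank at least $\sqrt{2t/3}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\Sigma$ is the covariance matrix of $Y$. Since $F_k$ is traceless, its spectral decomposition expresses $\beta_k^*=\ip{F_k}{\Sigma}$ as a contrast among the variances of $Y$ in $\rank(F_k)$ orthogonal directions. Thus, for a network model of fixed order $s$, each remainder coefficient can be made a contrast among boundedly many variances, whatever the size and shape of the network.
\end{remark}

Part (b) is elementary. For part (a), we cut $\Sym$ into about $d/\sqrt t$ orthogonal subspaces. Each consists of matrices of rank $O(\sqrt t)$, and each carries \emph{exactly} the same share of the squared norm of \emph{every} matrix in $\G$ (Lemma \ref{le:balanced}). From such a decomposition we write down an orthonormal basis of $\G^\perp$ whose members involve at most six of the subspaces (Lemma \ref{le:complete}). The decomposition comes from repeated random splitting. At each split we set aside a few directions, chosen after the split is drawn, and this avoids the logarithm that a matrix concentration inequality would introduce. The remaining imbalance is removed by exchanges between neighbors in a grid.

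The nuclear norm behaves differently. It stays bounded until $t$ exceeds the order of $d$.

\begin{theorem}\label{th:nuc}
Let $1\le t<p$. Every $t$-dimensional $\G$ containing $I$ satisfies
\[
\sqrt2\le\mu(\G)\le\sqrt2+\sqrt{8t/d}.
\]
For some such $\G$ we have $\mu(\G)\ge c(1+\sqrt{t/d})$.
\end{theorem}

The consequence for estimation follows from standard properties of soft thresholding. Let $|\beta^*|_0$ be the number of non-zero coefficients.

\begin{theorem}\label{th:risk}
Fix a remainder basis and put $\mu=\max_k\fr{F_k}_*$.
\begin{enumerate}
\item[(a)] Suppose Assumption \ref{as:subg} holds. For $0<\nu<1$, let $\tau=\mu\sigma\sqrt{2\log(2d/\nu)/n}$ and $\lambda=n\tau$. With probability at least $1-\nu$,
\[
\fr{\hat\Sigma_R-\Sigma_R}^2\le\min\{2\tau|\beta^*|_1,\ 4\tau^2|\beta^*|_0\}.
\]
\item[(b)] There are a positive definite $\Sigma$ with $|\beta^*|_0=1$ and errors satisfying Assumption \ref{as:subg} such that, with probability at least $0.15$,
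\[
\fr{\hat\Sigma_R-\Sigma_R}^2\ge\mu^2\sigma^2/n\qquad\text{for all }\lambda\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With the basis of Theorem \ref{th:rank}, the first bound in (a) has order $\sigma t^{1/4}|\beta^*|_1\sqrt{\log(2d/\nu)/n}$. For fixed $s$, this gives the remainder the rate anticipated by \citet{bak}. With the basis of Proposition \ref{prop:nuc}, the second bound is at most
\[
80\,(1+t/d)\,\sigma^2|\beta^*|_0\log(2d/\nu)/n.
\]
By Theorem \ref{th:nuc} and part (b), no choice of basis removes the factor $1+t/d$ for all $\G$. In contrast, if $s=0$ and $d$ is even, a basis containing $d^{-1/2}\mathrm{diag}(1,\dots,1,-1,\dots,-1)$ has $\mu^2=d$.
\end{remark}

\begin{remark}
The total squared error has the additional term $\fr{P_\G(\bar Z-\Sigma)}^2$, which does not depend on the basis and may grow with $d$. Part (b) concerns the general matrix regression model, and its errors are not of the form $YY^\top-\Sigma$.
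\end{remark}

\section{Discussion}

The remainder in the LCSM always has an orthonormal basis of rank $O(\sqrt{s+1})$, and it always has one of nuclear norm $O(1+\sqrt{s/d})$. Both orders are optimal. The constant in our rank bound is very large, so the basis of Section \ref{sec:impl} is the one suited to computation. Neither construction uses $\Sigma$, and sparsity of $\beta^*$ in the chosen basis remains a modeling assumption.

Two questions remain open. One is the best constant in Theorem \ref{th:rank}, starting with the traceless matrices. The other concerns the network model, where the $G_j$ commute. The example in Theorem \ref{th:rank}(b) is not commutative, and we do not know whether $r(\G)$ is bounded independently of $s$ for commuting matrices.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:nuc}}

Each $\mc L_i$ has dimension at least $d/2$ and consists of matrices of rank at most two. Moreover,
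\[
\tr(P_{\mc L_i}P_\G P_{\mc L_i})=\sum_a\fr{P_{\mc L_i}\bar G_a}^2\le2\sum_a\xi_i^\top\bar G_a^2\xi_i=\frac{2t}d .
\]
Hence $\fr{P_\G E_k}^2\le4t/d^2$ for all $k$. The $F_k$ form a remainder basis because $O$ is an isometry onto $\G^\perp$. Since $A$ is a contraction, $|A|\succeq|A|^2$, and so
\[
\ip{F_k}{E_k}=\ip{OE_k}{AE_k}=\ip{E_k}{|A|E_k}\ge\fr{AE_k}^2\ge1-4t/d^2 .
\]
Therefore $\fr{F_k-E_k}^2\le8t/d^2$ and $\fr{F_k}_*\le\fr{E_k}_*+\sqrt d\,\fr{F_k-E_k}\le\sqrt2+\sqrt{8t/d}$. \qed

\subsection{Proofs of theoretical results}

\subsubsection*{Notation}

For a subspace $\mc L\subset\Sym$, let $\rk(\mc L)$ be the largest rank of a matrix in $\mc L$. It is subadditive under sums of subspaces. Let $M(\mc L)$ be the positive semi-definite operator on $\G$ defined by
\[
\ip{M(\mc L)G}{G}=\fr{P_{\mc L}G}^2\qquad(G\in\G).
\]
Then $M$ is additive under orthogonal sums, $M(\Sym)=\Id$, and $M(\mc L)=0$ if $\mc L\subset\G^\perp$.

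For $U\subset\R^d$, let $\Pi_U$ be the orthogonal projection matrix onto $U$. For orthogonal subspaces $U,W\subset\R^d$, we call
\[
\mc R(U,W)=\spn\{xy^\top+yx^\top:x\in U,\ y\in U\oplus W\}
\]
a \emph{region} of \emph{width} $\dim U$. It satisfies $\rk(\mc R(U,W))\le2\dim U$ and
\begin{equation}\label{eq:proj}
P_{\mc R(U,W)}X=\Pi_{U\oplus W}X\Pi_{U\oplus W}-\Pi_WX\Pi_W .
\end{equation}
In particular, projecting onto a region at most doubles the rank.

Given a subspace $B\subset\R^d$, put $U'=U\cap B^\perp$ and $W'=W\cap B^\perp$. Then $\mc R(U',W')\subset\mc R(U,W)$ and
\begin{equation}\label{eq:trim}
\rk\big(\mc R(U,W)\ominus\mc R(U',W')\big)\le4\dim B.
\end{equation}
Indeed, a matrix $X$ in this difference has $\Pi_{W'}X\Pi_{W'}=0$, so by \eqref{eq:proj} its compression to $U'\oplus W'$ vanishes. It is supported on $U\oplus W$, in which $U'\oplus W'$ has codimension at most $2\dim B$.

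\subsubsection*{Technical lemmas}

The first lemma produces the basis from a balanced decomposition. It is a Naimark dilation of the tight frame of pairwise differences, with the added coordinates arranged as in a two-level Haar system.

\begin{lemma}\label{le:complete}
Let $m=k^2$ for an integer $k\ge2$, and suppose $p\ge4m^2t$. If $\Sym=\bigoplus_{i=1}^m\mc K_i$ with $M(\mc K_i)=\Id/m$ and $\rk(\mc K_i)\le R$ for all $i$, then $r(\G)\le6R$.
\end{lemma}

\begin{proof}
The matrices $X_{ai}=\sqrt m\,P_{\mc K_i}\bar G_a$, for $a\le t$ and $i\le m$, are orthonormal, and $\bar G_a=m^{-1/2}\sum_iX_{ai}$. Let $e=m^{-1/2}(1,\dots,1)^\top\in\R^m$. Then
\begin{equation}\label{eq:perp}
\G^\perp=\bigoplus_{a=1}^t\Big\{\sum_iy_iX_{ai}:y\perp e\Big\}\ \oplus\ \bigoplus_{i=1}^m(\mc K_i\cap\G^\perp).
\end{equation}
In each $\mc K_i\cap\G^\perp$, choose as many mutually orthogonal $m$-dimensional subspaces as possible, and call them cells. The total number of cells is
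\[
\sum_i\lfloor(\dim\mc K_i-t)/m\rfloor\ge p/m-t-m\ge2mt.
\]
Allot $2m$ different cells to each index $a$.

Divide $\{1,\dots,m\}$ into $k$ groups of size $k$. For $1\le g\le k$, let $V_g$ consist of the vectors in $e^\perp$ supported on group $g$. Let $V_0$ consist of the vectors in $e^\perp$ that are constant on each group. These spaces have dimension $k-1$, and $e^\perp=\bigoplus_{g=0}^kV_g$. If $i$ is in group $g(i)$, the projection $e_i'$ of the coordinate vector $e_i$ onto $e^\perp$ lies in $V_0\oplus V_{g(i)}$.

Write $x\wedge y=(xy^\top-yx^\top)/\sqrt2$. The space of skew-symmetric $m\times m$ matrices has the orthonormal basis $\{e_i\wedge e_j\}_{i<j}$ and the decomposition
\[
(e\wedge e^\perp)\ \oplus\bigoplus_{0\le g\le g'\le k}V_g\wedge V_{g'} .
\]
There are $(k+1)(k+2)/2\le2m$ summands $V_g\wedge V_{g'}$, each of dimension at most $m$. Define an isometry $\Psi_a$ from this space into $\G^\perp$ as follows. Put $\Psi_a(e\wedge y)=\sum_iy_iX_{ai}$ for $y\perp e$, and embed each $V_g\wedge V_{g'}$ isometrically in a separate cell allotted to $a$. Now
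\[
e_i\wedge e_j=m^{-1/2}\,e\wedge(e_j-e_i)+e_i'\wedge e_j' .
\]
The image of the first term lies in $\mc K_i\oplus\mc K_j$. The second term has components in at most four of the summands $V_g\wedge V_{g'}$, so its image lies in a sum of at most four cells. Hence $\rank\Psi_a(e_i\wedge e_j)\le6R$.

The matrices $\Psi_a(e_i\wedge e_j)$, over all $a$ and $i<j$, are orthonormal. Their span is the first sum in \eqref{eq:perp} together with a sum of subspaces of cells. Its complement in $\G^\perp$ is therefore an orthogonal sum of subspaces of the individual $\mc K_i$. Arbitrary orthonormal bases of these subspaces complete the remainder basis.
\end{proof}

The next lemma realizes any splitting of $M(\mc L)$ by orthogonal subspaces, using a few extra dimensions.

\begin{lemma}\label{le:split}
Let $M(\mc L)=N_1+\dots+N_j$ with all $N_a\succeq0$. Let $\mc Z\subset\G^\perp$ be orthogonal to $\mc L$ and have dimension $jt$. Then $\mc L\oplus\mc Z=\mc L_1\oplus\dots\oplus\mc L_j$ for some subspaces with $M(\mc L_a)=N_a$.
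\end{lemma}

\begin{proof}
Consider the two linear maps on $\G$ given by
\[
G\mapsto(N_1^{1/2}G,\dots,N_j^{1/2}G,0)\in\G^j\times\mc L,\qquad G\mapsto P_{\mc L\oplus\mc Z}G\in\mc L\oplus\mc Z.
\]
Both have Gram operator $M(\mc L)$, and their target spaces have equal dimension. Hence some isometry of $\G^j\times\mc L$ onto $\mc L\oplus\mc Z$ carries the first map to the second. Let $\mc L_a$ be the image of the $a$-th factor, and add the image of the last factor $\mc L$ to $\mc L_1$.
\end{proof}

Suppose each matrix in a linear family is close to a low-rank matrix. The following lemma shows that one small set of directions can be deleted for the whole family. It is an approximate counterpart of the structure of spaces of bounded rank \citep{flanders}.

\begin{lemma}\label{le:compress}
Let $\mc E$ be a Euclidean space and $A:\mc E\to\Sym$ a linear contraction. Let $h>0$, $\gamma\ge1/2$ and $\eta>0$ be real numbers. Suppose that for every $x\in\mc E$ there is $Y\in\Sym$ with
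\[
\rank Y\le h,\qquad\fr Y\le\fr x,\qquad\fr{Ax-Y}\le\gamma\fr x .
\]
Then there is a subspace $B\subset\R^d$ with $\dim B\le96h\eta^{-6}$ such that
\[
\fr{\Pi_{B^\perp}(Ax)\Pi_{B^\perp}}\le(\gamma+2\eta)\fr x\qquad\text{for all }x\in\mc E.
\]
\end{lemma}

\begin{proof}
Put $\theta=\eta^4/(48h)$. Let $\mc Q$ be the compact set of orthogonal projection matrices $Q$ with $\tr(I-Q)\le1/\theta$.

\emph{Step 1: a bound on average.} Let $T\succeq0$ be an operator on $\mc E$ of trace one, and let $x\sim N(0,T)$. The matrix $\rho=\E[(Ax)^2]$ has trace at most one. Its spectral projection $Q$ for $[0,\theta]$ therefore belongs to $\mc Q$. Write $X=Q(Ax)Q=\sum_ig_iX_i$, with independent standard normal $g_i$ and fixed $X_i\in\Sym$. The matrix $V=\E X^2=\sum_iX_i^2$ satisfies $V\preceq Q\rho Q$, so $\tr V^2\le\theta$. The Gaussian moment formula and the inequality $\tr(X_iX_jX_iX_j)\le\tr(X_i^2X_j^2)$ give
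\[
\E\tr X^4=2\tr V^2+\sum_{i,j}\tr(X_iX_jX_iX_j)\le3\theta .
\]
By the hypothesis and H\"older's inequality for the Schatten norms of orders $4$ and $4/3$,
\[
\fr X^2=\ip X{Ax}\le\fr x\big\{(h\tr X^4)^{1/4}+\gamma\fr X\big\}.
\]
Put $a^2=\E\fr X^2$. Since $\E\fr x^2=1$, taking expectations gives $a^2\le(3h\theta)^{1/4}+\gamma a=\eta/2+\gamma a$. As $\gamma\ge1/2$, it follows that $a\le\gamma+\eta$.

\emph{Step 2: a uniform bound.} Let $C_Q$ be the self-adjoint operator of the quadratic form $x\mapsto\fr{Q(Ax)Q}^2$. Step 1 shows that $\min_{Q\in\mc Q}\tr(TC_Q)\le(\gamma+\eta)^2$ for every $T$. Apply the minimax theorem to the set of these $T$ and the convex hull of the $C_Q$. It gives a random $Q\in\mc Q$, taking finitely many values, such that
\[
\E\fr{Q(Ax)Q}^2\le(\gamma+\eta)^2\fr x^2\qquad\text{for every fixed }x\in\mc E.
\]

\emph{Step 3: a single subspace.} Let $B$ be spanned by the eigenvectors of $D=\E(I-Q)$ with eigenvalue greater than $\eta^2/2$. Then $\dim B\le2/(\theta\eta^2)=96h\eta^{-6}$. Fix $x$, and now put $X=\Pi_{B^\perp}(Ax)\Pi_{B^\perp}$. We have
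\[
\E\fr{X-QXQ}^2\le2\,\E\fr{(I-Q)X}^2=2\tr(DX^2)\le\eta^2\fr X^2.
\]
Consequently,
\[
\fr X^2=\ip X{Ax}=\E\ip X{Q(Ax)Q}+\E\ip{X-QXQ}{Ax}\le(\gamma+2\eta)\fr X\fr x.\qedhere
\]
\end{proof}

\subsubsection*{Large deviation}

We use concentration on the rotation group \citep[Theorem 5.17]{meckes}. If $u\ge3$, $O$ is uniform on $SO(u)$, and $f$ is $\Lambda$-Lipschitz for the Frobenius norm, then
\begin{equation}\label{eq:conc}
\pr\{f(O)>\E f(O)+\eta\}\le\exp(-cu\eta^2/\Lambda^2)\qquad(\eta>0).
\end{equation}
This allows us to cut a region into three nearly balanced regions and a subspace of small rank.

\begin{lemma}\label{le:three}
There is an absolute constant $C_0$ with the following property. Let $0<\delta<1$, let $\mc R$ be a region of width $u\ge C_0\delta^{-4}$, and put $h=C_0t/(u\delta^{18})$. Then there are decompositions
\[
\mc R=\mc H\oplus\mc R_0\oplus\mc R_1\oplus\mc R_2,\qquad M(\mc H)=N_0+N_1+N_2,\quad N_b\succeq0,
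\]
such that $\rk(\mc H)\le h$, each $\mc R_b$ is a region whose width is within $2+h$ of $u/3$, and
\begin{equation}\label{eq:three}
\op{3\{M(\mc R_b)+N_b\}-M(\mc R)}\le\delta\op{M(\mc R)} .
\end{equation}
\end{lemma}

\begin{proof}
Write $\mc R=\mc R(U,W)$ and $\eta=10^{-4}\delta^2$. We may assume $u\ge4\eta^{-2}$ by taking $C_0$ large.

\emph{Step 1: a random split.} Decompose $U$ orthogonally into subspaces of dimensions $\lfloor u/3\rfloor$, $\lfloor u/3\rfloor$ and $u-2\lfloor u/3\rfloor$. Let $U_0,U_1,U_2$ be their images under a uniform $O\in SO(U)$, extended by the identity on $U^\perp$. With indices modulo three,
\[
\mc R=\bigoplus_b\tilde{\mc R}_b,\qquad\tilde{\mc R}_b=\mc R(U_b,W_b),\qquad W_b=U_{b+1}\oplus W.
\]
Let $P_b$ be the projection onto $\tilde{\mc R}_b$, and fix $z\in\Sym$ with $\fr z\le1$.

Before rotating, remove at most two dimensions from the third subspace so that the three dimensions agree. The resulting three regions are orthogonal and are permuted cyclically by an element of $SO(U)$. After rotation, the projection of $z$ onto each of them thus has expected squared norm at most $1/3$. If $U_*$ is the rotated removed subspace, the removal changes $\fr{P_bz}^2$ by at most $2\fr{\Pi_{U_*}z}^2$, whose mean is at most $4/u$. Hence
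\[
\E\fr{P_bz}\le(1/3+4/u)^{1/2}\le3^{-1/2}+\eta.
\]
Also, $\fr{P_bz}$ is the norm of a fixed projection of $O^\top zO$. It is therefore $2\op z$-Lipschitz in $O$.

Let $\mc E=P_{\mc R}\G$, and take an $\eta$-net of its unit sphere with at most $(3/\eta)^t$ points. Put $h_0=C_1t/(u\eta^3)$. Write each net point as $y+z$, where $y$ is its spectral part with eigenvalues greater than $h_0^{-1/2}$ in absolute value. Then
\[
\rank y\le h_0,\qquad\op z\le h_0^{-1/2},\qquad\fr y,\fr z\le1.
\]
By \eqref{eq:conc}, the probability that $\fr{P_bz}>3^{-1/2}+2\eta$ for some $b$ and some net point is at most
\[
3(3/\eta)^t\exp\{-cC_1t/(4\eta)\}.
\]
This is less than one for a large absolute constant $C_1$. Fix $O$ outside this event.

\emph{Step 2: deleting a few directions.} Let $x\in\mc E$ be a unit vector and $y+z$ a net point within distance $\eta$. By \eqref{eq:proj}, $P_by$ has rank at most $2h_0$. It has norm at most one, and $\fr{P_bx-P_by}\le3^{-1/2}+3\eta$. Apply Lemma \ref{le:compress} to $P_b:\mc E\to\Sym$ to obtain $B_b$ with $\dim B_b\le192h_0\eta^{-6}$. Define
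\[
\mc R_b=\mc R(U_b\cap B_b^\perp,\,W_b\cap B_b^\perp),\qquad\mc H=\bigoplus_b(\tilde{\mc R}_b\ominus\mc R_b).
\]
By \eqref{eq:trim}, $\rk(\mc H)\le4\sum_b\dim B_b\le Ct/(u\eta^9)$. This gives the claims on $\rk(\mc H)$ and on the widths if $C_0$ is large.

The space $\mc R_b$ lies in $\tilde{\mc R}_b$ and consists of matrices supported on $B_b^\perp$. Thus, for $x\in\mc E$,
\[
\fr{P_{\mc R_b}x}\le\fr{\Pi_{B_b^\perp}(P_bx)\Pi_{B_b^\perp}}\le(3^{-1/2}+5\eta)\fr x .
\]
Take $x=P_{\mc R}G$ with $G\in\G$, and write $M=M(\mc R)$. Since $(3^{-1/2}+5\eta)^2\le1/3+6\eta$, we obtain
\[
D_b:=(1/3+6\eta)M-M(\mc R_b)\succeq0 .
\]

\emph{Step 3: sharing $M(\mc H)$.} Put $H=M(\mc H)$ and $S=\sum_bD_b=H+18\eta M$. Define $J_b=S^{-1/2}D_bS^{-1/2}$ on the range of $S$ and $J_b=\Id/3$ on its kernel. Then $J_b\succeq0$, $\sum_bJ_b=\Id$ and $D_b=S^{1/2}J_bS^{1/2}$. Set $N_b=H^{1/2}J_bH^{1/2}$, so that $\sum_bN_b=H$. The inequality $\op{S^{1/2}-H^{1/2}}\le\op{S-H}^{1/2}$ for positive semi-definite operators \citep[Theorem X.1.1]{bhatia} yields
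\[
\op{N_b-D_b}\le(18\eta\op M)^{1/2}\big(\op S^{1/2}+\op H^{1/2}\big)\le13\sqrt\eta\,\op M .
\]
The left side of \eqref{eq:three} is therefore at most $(39\sqrt\eta+18\eta)\op M\le\delta\op M$.
\end{proof}

\subsubsection*{Existence of a balanced decomposition}

We now iterate Lemma \ref{le:three} and then correct the errors exactly. The correction turns imbalances on nested boxes into a bounded flow on a grid. This idea comes from the work of \citet{laczkovich} and \citet{marks} on equidecompositions. Here the flow takes operator values.

\begin{lemma}\label{le:balanced}
Let $K$ be a sufficiently large absolute constant, and put $w=\lceil\sqrt t\rceil$. Suppose that $m=3^L$ and that $u_0=(d-w)/m$ lies in $[K\sqrt t,9K\sqrt t]$. Then $\Sym=\bigoplus_{i=1}^m\mc K_i$ for some subspaces with $M(\mc K_i)=\Id/m$ and $\rk(\mc K_i)\le C\sqrt t$.
\end{lemma}

\begin{proof}
We repeatedly use the bound $\sum_{\ell\ge1}3^{-\ell/a}<a$ for $a>0$.

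\emph{Step 1: a reserve.} Take $U\subset\R^d$ of dimension $w$, and put $\mc C=\mc R(U,U^\perp)$ and $\mc Z=\mc C\cap\G^\perp$. Then $\rk(\mc C)\le4\sqrt t$, and for large $K$,
\[
\dim\mc Z\ge wd/2-t\ge(K/2-1)mt\ge83mt .
\]
Each application of Lemma \ref{le:split} below takes its extra dimensions from the part of $\mc Z$ orthogonal to those already used. Step 2 uses at most $3t(m-1)/2$ dimensions and Step 4 at most $81mt$, so the reserve suffices.

\emph{Step 2: approximate balance.} Consider a ternary tree whose root has height $L$ and whose $m$ leaves have height zero. To each node $v$ we attach a region $\mc R_v$ and a subspace $\mc S_v$ orthogonal to it. At the root these are $\mc R(U^\perp,0)=\mc C^\perp$ and $\mc C\ominus\mc Z$. We maintain the property that a region at height $\ell$ has width within $5\sqrt t$ of $3^\ell u_0$.

At a node $v$ of height $\ell\ge1$, apply Lemma \ref{le:three} to $\mc R_v$ with
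\[
\delta_\ell=10^{-5}\,3^{-\ell/20}.
\]
The width is at least $3^\ell K\sqrt t/2$. For large $K$ the lemma therefore applies, with $h\le3^{-\ell/10}\sqrt t$. It gives a subspace $\mc H_v$, operators $N_b$, and regions $\mc R_{vb}$ for the children $vb$, $b=0,1,2$. The property of the widths persists because $5\sqrt t/3+2+\sqrt t\le5\sqrt t$. By Lemma \ref{le:split}, split $\mc S_v\oplus\mc H_v$, together with $3t$ dimensions of the reserve, into subspaces $\mc S_{vb}$ with
\[
M(\mc S_{vb})=M(\mc S_v)/3+N_b .
\]

Put $T_v=3^{L-\ell}M(\mc S_v\oplus\mc R_v)$, which equals $\Id$ at the root. The increments are
\[
\Delta_{vb}:=T_{vb}-T_v=3^{L-\ell}\big[3\{M(\mc R_{vb})+N_b\}-M(\mc R_v)\big].
\]
By \eqref{eq:three}, $\op{\Delta_{vb}}\le\delta_\ell\op{T_v}$. Hence $\op{T_v}\le\prod_\ell(1+\delta_\ell)\le2$ at every node, and
\begin{equation}\label{eq:incr}
\sum_b\Delta_{vb}=0,\qquad\op{\Delta_{vb}}\le2\delta_\ell .
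\end{equation}

For a leaf $i$, put $\mc L_i=\mc S_i\oplus\mc R_i$. These spaces and the unused reserve form an orthogonal decomposition of $\Sym$. The space $\mc S_i$ lies in the sum of $\mc C$ and the spaces $\mc H_v$ of the ancestors of $i$. Thus
\begin{equation}\label{eq:leaf}
\rk(\mc L_i)\le4\sqrt t+10\sqrt t+2(9K+5)\sqrt t .
\end{equation}
Moreover, $mM(\mc L_i)=T_i=\Id+\sum_{\ell=1}^L\Delta_\ell(i)$, where $\Delta_\ell(i)$ is the increment from height $\ell$ to height $\ell-1$ on the path to $i$. In particular, $T_i\succeq\Id/2$.

\emph{Step 3: a flow.} Label a leaf by its digits $b_1,\dots,b_L\in\{0,1,2\}$, where $b_\ell$ is the child chosen at height $\ell$. Place it at the point of $\mathbb Z^{40}$ with coordinates
\[
x_a=\sum_{j\ge0:\ 40j+a\le L}b_{40j+a}3^j,\qquad a=1,\dots,40 .
\]
Distinct leaves occupy distinct points. Write $i\sim i'$ if their points are at distance one. Each leaf has at most $80$ neighbors.

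Fix $\ell=40j+a\le L$ with $1\le a\le40$. Varying the digits $b_a,b_{40+a},\dots,b_\ell$ while fixing the others partitions the leaves into line segments of $3^{j+1}$ consecutive points. All leaves in a segment have the same ancestor at height $\ell$, and each value of $b_\ell$ occurs equally often. By \eqref{eq:incr}, $\Delta_\ell$ sums to zero over each segment.

If $i'$ immediately follows $i$ in a segment, let $\phi_\ell(i,i')=-\phi_\ell(i',i)$ be the sum of $\Delta_\ell$ over that segment up to and including $i$. Let $\phi_\ell$ vanish on all other pairs. Then
\[
\sum_{i'\sim i}\phi_\ell(i,i')=\Delta_\ell(i),\qquad\op{\phi_\ell(i,i')}\le2\delta_\ell3^{j+1}\le6\cdot10^{-5}\,3^{-\ell/40}.
\]
The sum $\phi=\sum_\ell\phi_\ell$ has self-adjoint values, changes sign when its arguments are exchanged, and satisfies
\begin{equation}\label{eq:flow}
\sum_{i'\sim i}\phi(i,i')=T_i-\Id,\qquad\op{\phi(i,i')}\le1/400 .
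\end{equation}

\emph{Step 4: exact balance.} Let $\phi(i,i')_+$ be the positive part of $\phi(i,i')$. By \eqref{eq:flow},
\[
\sum_{i'\sim i}\phi(i,i')_+\preceq\Id/5\preceq T_i.
\]
Use Lemma \ref{le:split} and the reserve to split $\mc L_i$ into at most $81$ parts. For each neighbor $i'$, one part has $M$-value $\phi(i,i')_+/m$ and is given to $i'$. The remaining part is retained. Let $\mc K_i$ be the sum of the part retained by $i$ and the parts given to it. Then
\[
mM(\mc K_i)=T_i-\sum_{i'\sim i}\{\phi(i,i')_+-\phi(i',i)_+\}=T_i-\sum_{i'\sim i}\phi(i,i')=\Id .
\]
Add the unused reserve to $\mc K_1$, which leaves $M(\mc K_1)$ unchanged. Now $\Sym=\bigoplus_i\mc K_i$. Each $\mc K_i$ lies in the sum of $\mc C$ and at most $81$ of the spaces $\mc L_{i'}$, so \eqref{eq:leaf} gives $\rk(\mc K_i)\le C\sqrt t$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:rank}}

(a) Take $K\ge3$ and $w$ as in Lemma \ref{le:balanced}. If $d-w<9K\sqrt t$, every matrix has rank at most $(9K+2)\sqrt t$ and any remainder basis works. Otherwise there is a power $m\ge9$ of $9$ with $(d-w)/m\in[K\sqrt t,9K\sqrt t]$. This $m$ is a perfect square, and
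\[
p\ge d^2/2\ge K^2m^2t/2\ge4m^2t.
\]
Lemmas \ref{le:balanced} and \ref{le:complete} give $r(\G)\le C\sqrt t$.

(b) If $t\le2$, it suffices to note that a non-zero traceless symmetric matrix has rank at least two. Otherwise, let $k\ge2$ be the largest integer with $k(k+1)/2\le t$. Then $k<d$ and $t<(k+1)(k+2)/2\le3k^2/2$.

Let $J\in\Sym$ be traceless, of rank $k$, and supported on the leading $k\times k$ block. The identity and the matrices supported on this block that are orthogonal to $J$ span a subspace of $J^\perp$ of dimension $k(k+1)/2$. Enlarge it within $J^\perp$ to a subspace $\G$ of dimension $t$. The leading block of every matrix in $\G^\perp$ is then a multiple of that of $J$. Since $J\in\G^\perp$, every spanning set contains a matrix for which this multiple is non-zero. That matrix has rank at least $k\ge\sqrt{2t/3}$. \qed

\subsubsection*{Proof of Theorem \ref{th:nuc}}

The upper bound is Proposition \ref{prop:nuc}. If $\tr F=0$, the positive and negative parts of $F$ each have trace $\fr F_*/2$. Hence $\fr F^2\le\fr F_*^2/2$, which gives $\mu(\G)\ge\sqrt2$. This also proves the last claim for $s=0$.

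For $s\ge1$ we use the $M^*$ bound \citep[Theorem 9.4.2]{vershynin}. For a bounded set $\mc B$ in a Euclidean space of dimension greater than $s$, it provides a subspace of codimension $s$ whose intersection with $\mc B$ has diameter at most $Cs^{-1/2}\,\E\sup_{X\in\mc B}\ip gX$, where $g$ is standard Gaussian.

Let $\mc B$ be the unit ball of the nuclear norm in the space of traceless symmetric matrices. The expected supremum is at most the expected operator norm of a standard Gaussian element of $\Sym$, which is at most $C\sqrt d$. Take $\G^\perp$ to be the resulting subspace. Then $I\in\G$, $\dim\G=t$, and $\fr F_*\ge c\sqrt{s/d}$ for every $F\in\G^\perp$ with $\fr F=1$. Together with $\mu(\G)\ge\sqrt2$, this proves the claim. \qed

\subsubsection*{Proof of Theorem \ref{th:risk}}

(a) Put $\bar\varepsilon=\bar Z-\Sigma$. Under Assumption \ref{as:subg}, the matrix Hoeffding inequality \citep[Theorem 6.15]{wainwright} gives $\pr(\op{\bar\varepsilon}>x)\le2d\exp\{-nx^2/(2\sigma^2)\}$ for $x>0$. With probability at least $1-\nu$, we therefore have $|\ip{F_k}{\bar\varepsilon}|\le\mu\op{\bar\varepsilon}\le\tau$ for all $k$. On this event $|\hat\beta_k-\beta_k^*|\le\min(|\beta_k^*|,2\tau)$. Squaring and summing gives both bounds.

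(b) Choose $k$ with $\fr{F_k}_*=\mu$, and put $\omega=\mu\sigma/\sqrt n$ and $\Sigma=2\omega I+\omega F_k\succ0$. Let $\varepsilon_i=\sigma g_i\sign(F_k)$, where the $g_i$ are independent standard normal variables and the sign is applied to the eigenvalues. Assumption \ref{as:subg} holds because $\sign(F_k)^2\preceq I$. The variable $\ip{F_k}{\bar Z}$ has distribution $N(\omega,\omega^2)$, so it is negative with probability greater than $0.15$. On that event $\hat\beta_k\le0$ for every $\lambda\ge0$, and the squared error is at least $\omega^2$. \qed

\end{document}
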